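# An exact worst-case critical clearing time for multi-swing stability of lossless, undamped power systems with an infinite-bus equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transient stability studies routinely replace most of a power network by an infinite bus. On the resulting aggregate, the energy method gives a clearing time $\tau_{\rm H}$ that is safe but can be far smaller than the critical clearing time (CCT). We prove that $\tau_{\rm H}$ is exact once the replacement is taken into account.

Consider any lossless, undamped aggregate with generic injections in which every machine is tied to the infinite bus. Stability means remaining for all time in a compact set of angles that contains one stable equilibrium. In place of the bus, put an external network of swing machines whose line capacities and terminal inertias are at least $\varepsilon^{-2}$, and whose steady line angles and initial energy are at most $\varepsilon$. As $\varepsilon\to0$, the smallest CCT over all such networks tends to $\tau_{\rm H}$.

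The proof constructs an undamped network that absorbs the fault energy, changes its spectrum, and returns it as a pulse that carries the machines over the lowest barrier. Its terminals move by only $O(\varepsilon)$. These worst-case networks are large and finely tuned. The result does not cover first-swing stability, fixed positive damping or transfer conductances.

## I. Introduction

The critical clearing time (CCT) measures how long a short circuit may last before a power system loses synchronism. It is seldom computed on a complete model. Distant machines are aggregated, and the bulk of the interconnection is often represented by an infinite bus [1]. A clearing time found in this way is useful to the extent that it remains valid for the network that was removed.

Direct methods estimate the CCT by comparing the energy gained during the fault with a critical energy [2]. The classical choice is the energy of the closest unstable equilibrium point (UEP). It is optimal among level sets of a given energy function [3], but it is widely regarded as too conservative, because a fault need not push the system towards its lowest barrier. The controlling UEP method [2], sum-of-squares Lyapunov functions [4] and the expansion of level sets along the flow [5] all aim to certify more. Other work seeks certificates that avoid simulation or the search for UEPs [6], [7]. For a single machine the energy method is exact by the equal-area criterion. A recent study [8] identifies the treatment of the controlling UEP as the main obstacle to a certified multi-machine margin.

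Roberts, Champneys, Bell and di Bernardo [9] made a different choice. They retained the closest UEP, approximated the resulting clearing time $\tau_{\rm H}$ by a formula, and used it to follow stability trends in an undamped aggregate with an infinite bus. Their study raises the question of what $\tau_{\rm H}$, or any other clearing time of an aggregate, says about the networks that the aggregate represents.

This paper answers that question for the multi-swing stability of lossless, undamped aggregates, under assumptions (A1)–(A3) below. We show that $\tau_{\rm H}$ is the limiting worst-case CCT over arbitrarily stiff external networks that start with arbitrarily little energy. No larger clearing time is valid for all of them, whether it comes from a controlling UEP, a Lyapunov function or exact simulation of the aggregate.

The closest earlier results known to us come from control theory. Converse passivity theorems [10], [11] show that passivity is necessary for stability against every passive environment. They do not give a critical energy for a nonlinear system, and their environments need not be weak or be power networks. Sandberg, Delvenne and Doyle [12] approximate dissipative linear systems by lossless ones, and active systems by nonlinear lossless ones whose accuracy requires a large initial energy. Here the environment must start with almost no energy, remain almost motionless at its terminals, and consist only of machines and sinusoidal lines. It must also move energy between frequencies, which a passive linear network cannot do.

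Our construction draws on several established ideas:

- a bank of oscillators imitates a damper [12], [13];
- equally spaced oscillators produce an echo [14];
- prescribed resonances can be realised by Foster's synthesis [15];
- three-wave interactions exchange action according to the Manley–Rowe relations [16];
- errors can be controlled by a relative energy [17].

Section II describes the model and the external networks. Section III states and proves the theorem. Section IV works out a two-machine example, and Section V discusses the scope of the result.

## II. Fault analysis behind an infinite bus

### A. Model description

The aggregate has $n$ machines and an infinite bus at angle zero. After the fault it obeys

$$
M_i\ddot\delta_i=P_i-\sum_{k\ne i}a_{ik}\sin(\delta_i-\delta_k)-a_i\sin\delta_i , \tag{1}
$$

where $M_i>0$, $a_{ik}=a_{ki}\ge0$ and $P_i$ is the net injection. Angles are real numbers, so pole slips are counted. The potential and total energies are

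$$
V=-\sum_i(P_i\delta_i+a_i\cos\delta_i)-\sum_{i<k}a_{ik}\cos(\delta_i-\delta_k)+\text{const},
\qquad
\mathcal H=\tfrac12\sum_iM_i\dot\delta_i^2+V .
$$

The operating point $\delta^s$ is a local minimum of $V$, and we normalise so that $V(\delta^s)=0$.

**(A1)** Every $a_i$ is positive. Every critical point of $V$ is nondegenerate and has $\cos\delta_i\neq0$ for all $i$.

The second sentence holds for almost every vector $P$. This follows from Sard's theorem and the fact that the power flow map sends the hyperplanes $\cos\delta_i=0$ to a null set.

### B. Fault analysis

We specify stability by a *secure set* of angles.

**(A2)** The secure set $\mathcal S\subset\mathbb R^n$ is compact, has $\delta^s$ in its interior, and contains no other local minimum of $V$.

The critical energy is

$$
\mathcal E_{\rm c}=\inf\ \{\max V\text{ along a path from }\delta^s\text{ to }\mathbb R^n\setminus\mathcal S\}. \tag{2}
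$$

The component $\mathcal W$ of $\{V<\mathcal E_{\rm c}\}$ that contains $\delta^s$ lies in $\mathcal S$.

Definition (2) includes the closest UEP method. Raise the level $E$, and let $\delta^u$ be the first saddle above which the component of $\{V<E\}$ around $\delta^s$ is unbounded or contains another local minimum. This is the closest UEP through which the potential well can be left. If $\mathcal S$ contains the well below that level, then (A2) gives $\mathcal E_{\rm c}=V(\delta^u)$. For example, $\mathcal S$ may be an arbitrarily large box with small open balls around the other minima removed. To leave it, the machines must travel arbitrarily far or approach another operating point, such as a pole-slipped copy of $\delta^s$.

At $t=0$ the machines are at rest at $\delta^{\rm pre}$. Until the clearing time $t_{\rm cl}$ they obey (1) with other constant values of $P_i$, $a_{ik}$ and $a_i$. Let $h(t)$ be the value of $\mathcal H$ along this fault-on trajectory. As in [9], set

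$$
\tau_{\rm H}=\inf\{t\ge0:h(t)\ge\mathcal E_{\rm c}\}.
$$

**(A3)** $\delta^{\rm pre}\in\mathcal W$ and $\tau_{\rm H}<\infty$.

A clearing time is *safe* if $\delta(t)\in\mathcal S$ for all $t\ge0$. The CCT is the infimum of the unsafe clearing times. This is the multi-swing notion of stability, which is the one that the energy method certifies.

### C. An external area

An *external area* is a finite connected network of swing machines joined by lossless sinusoidal lines. Its machines have positive inertia, nonnegative damping and constant net injections of either sign. It contains a reference bus at angle zero and $n$ *terminal* machines with angles $\phi_1,\dots,\phi_n$.

We reconnect the line of capacity $a_i$ to terminal $i$, so that $\sin\delta_i$ in (1) becomes $\sin(\delta_i-\phi_i)$. The area has steady angles, with $\phi=0$, that form a post-fault equilibrium together with $\delta^s$. Merging the area into its reference bus recovers the aggregate exactly.

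For a line of the area, write $a$ for its capacity, $\alpha$ for its steady angle and $\Delta$ for the deviation from that angle. The energy of the area is

$$
\mathcal E_{\rm ext}=\text{kinetic energy}+\sum_{\rm lines}a\,[\cos\alpha-\cos(\alpha+\Delta)-\Delta\sin\alpha]. \tag{3}
$$

The area is **$\varepsilon$-stiff** if:

1. every line has $a\ge\varepsilon^{-2}$ and $|\alpha|\le\varepsilon$;
2. every terminal has inertia at least $\varepsilon^{-2}$ and a line to the reference bus;
3. at $t=0$ the area is at rest, every $|\Delta|\le\varepsilon$, and $\mathcal E_{\rm ext}\le\varepsilon$.

The last condition lets the area be slightly out of equilibrium when the fault begins. Let $\tau_\varepsilon$ be the infimum of the CCT over all $\varepsilon$-stiff areas.

Let $F_i=a_i\sin\delta_i^s$ be the steady post-fault flow into terminal $i$. After clearing, the total energy $\mathcal H+\mathcal E_{\rm ext}+J$ is nonincreasing, where

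$$
J=\sum_i\,[a_i\cos\delta_i-a_i\cos(\delta_i-\phi_i)+F_i\phi_i]=O(|\phi|).
$$

## III. An exact stability metric

**Theorem 1.** *Let the lossless, undamped aggregate (1) satisfy (A1)–(A3).*

*(a) There are constants $C,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $\max_{0\le t\le t_{\rm cl}}h(t)<\mathcal E_{\rm c}-C\varepsilon$, then $t_{\rm cl}$ is safe with every $\varepsilon$-stiff area.*

*(b) If $h(t_{\rm cl})\ge\mathcal E_{\rm c}$, then for every $\varepsilon>0$ there is an undamped $\varepsilon$-stiff area with which $t_{\rm cl}$ is unsafe.*

*Consequently $\tau_\varepsilon\le\tau_{\rm H}$ for every $\varepsilon>0$, and*

$$
\lim_{\varepsilon\to0}\tau_\varepsilon=\tau_{\rm H}.
$$

*If $h'(\tau_{\rm H})>0$, then $\tau_{\rm H}-\tau_\varepsilon=O(\varepsilon)$.*

The consequences follow because $h<\mathcal E_{\rm c}$ on $[0,\tau_{\rm H})$ and $h(\tau_{\rm H})=\mathcal E_{\rm c}$. Part (a) is proved in Section III-A, and part (b) occupies the remaining subsections.

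### A. The lower bound

**Lemma 1.** *For each $t_0$ there are $C,\varepsilon_0>0$ such that the following holds for $t_{\rm cl}\le t_0$ and every $\varepsilon$-stiff area with $\varepsilon\le\varepsilon_0$. Until $\delta$ leaves $\mathcal S$, all $|\Delta|$, $|\phi_i|$ and $|\dot\phi_i|$ are at most $C\varepsilon$, and*

$$\mathcal H(t)\le h(\min(t,t_{\rm cl}))+C\varepsilon .$$

*Proof.* Take $\varepsilon\le1/4$. While all $|\Delta|\le1/2$, each bracket in (3) is at least $\Delta^2/4$. Hence $|\Delta|$, $|\phi_i|$ and $|\dot\phi_i|$ are at most $2\varepsilon\sqrt{\mathcal E_{\rm ext}}$.

The flows into the terminals are bounded, so $\dot{\mathcal E}_{\rm ext}\le C\varepsilon\sqrt{\mathcal E_{\rm ext}}$. Thus $\mathcal E_{\rm ext}\le C\varepsilon$ during the fault. By Gronwall's inequality, $(\delta,\dot\delta)$ then stays within $C\varepsilon$ of the fault-on trajectory of the aggregate. After clearing,

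$$
\mathcal H+\mathcal E_{\rm ext}-C\varepsilon\sqrt{\mathcal E_{\rm ext}}\le h(t_{\rm cl})+C\varepsilon .
$$

Since $V$ is bounded below on $\mathcal S$, the energy $\mathcal E_{\rm ext}$ is bounded independently of the area. The stated estimates follow. For small $\varepsilon$ they prevent any $|\Delta|$ from reaching $1/2$. ∎

Apply the lemma with $t_0=\tau_{\rm H}$. Under the hypothesis of (a), it gives $V(\delta)<\mathcal E_{\rm c}$ up to and including any exit time. So $\delta$ remains in the open set $\mathcal W\subset\mathcal S$, and there is no exit time. This proves (a).

### B. An absorbed pulse and a destabilising pulse

Fix $t_{\rm cl}$ as in (b), assume $\varepsilon<1$, and put $\beta=\varepsilon/10$. Give each terminal inertia $K\ge\varepsilon^{-2}$ and a line of capacity $K$ to the reference bus. The machines of the aggregate and the terminals form the *core*, with angles $y=(\delta,\phi)$ and operating point $y^s=(\delta^s,0)$.

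For now, apply to each terminal a unit damper and an input $b_i(t)$:

$$
K\ddot\phi_i+K\sin\phi_i=a_i\sin(\delta_i-\phi_i)-F_i+b_i-\dot\phi_i . \tag{4}
$$

The post-fault core has potential $V_K=V+J+K\sum_i(1-\cos\phi_i)$. Its total energy satisfies

$$
\dot{\mathcal H}_K=\tfrac14|b|^2-\tfrac14|b-2\dot\phi|^2 . \tag{5}
$$

We call $Q(b)=\frac14\int|b|^2dt$ the *cost* of $b$.

**Lemma 2.** *For $K$ large enough, there are $L>t_{\rm cl}$ and smooth inputs $b^-$ and $b^+$, compactly supported in $(t_{\rm cl},L)$ and $(-L,0)$ respectively, with these properties.*

*(i) $Q(b^-)<\beta$. Let $y^-$ start at rest at $(\delta^{\rm pre},0)$, undergo the fault and be driven by $b^-$. Then $\mathcal H_K(t_{\rm cl})>\mathcal E_{\rm c}-\beta$. Moreover, either $\delta^-(t)\notin\mathcal S$ for some $t\le L$, or $y^-(t)=y^s$ for all $t\ge L$.*

*(ii) $Q(b^+)<\mathcal E_{\rm c}+3\beta$. The post-fault solution $y^+$ that rests at $y^s$ for $t\le-L$ and is driven by $b^+$ has $\delta^+(0)\notin\mathcal S$.*

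*Proof.* Let $\mathcal D$ be the compact set of core states with $\delta\in\mathcal S$, all $|\phi_i|\le1$, and $\mathcal H_K\le h(t_{\rm cl})+1$. On $\mathcal D$ we have $\phi=O(K^{-1/2})$. A *free* motion, meaning a post-fault motion with $b=0$, can therefore leave $\mathcal D$ only if $\delta$ leaves $\mathcal S$.

As $K\to\infty$, the equilibria in $\mathcal D$ approach critical points of $V$ in $\mathcal S$. The $\phi$-block of the Hessian of $V_K$ is $KI+O(1)$, and its Schur complement approaches the Hessian of $V$. By (A1) and (A2), for large $K$ these equilibria are nondegenerate and finite in number, they have $\cos(\delta_i-\phi_i)\ne0$, and only $y^s$ is a local minimum. We use two consequences.

First, a free motion that stays in $\mathcal D$ converges to an equilibrium. By (5) and LaSalle's principle, $\phi$ is constant along each orbit in its limit set. Then (4) and $a_i>0$ make $\delta$ constant too.

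Second, the linearisation at each equilibrium is controllable. Because $a_i\cos(\delta_i-\phi_i)\neq0$, the vector $\delta$ and its first three derivatives are state coordinates, and $b$ assigns the fourth derivative freely. By the implicit function theorem, any two states close enough to the equilibrium are joined by a smooth, compactly supported input of arbitrarily small cost [18].

Say that a state *drains* if a smooth, compactly supported input of cost less than $\beta$ brings it to rest at $y^s$. Say that it *escapes* if such an input takes $\delta$ outside $\mathcal S$. Both properties are open, the first by local controllability at $y^s$.

Every state in $\mathcal D$ drains or escapes. To see this, follow the free motion. If it leaves $\mathcal S$, the state escapes. If it converges to $y^s$, the state drains. Otherwise it converges to an equilibrium that is not a local minimum. At arbitrarily small cost, move it to a nearby state of rest whose energy is below that of the equilibrium, and repeat. The energies of the equilibria visited decrease strictly, so the procedure ends.

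During the fault, $\phi$ and $\dot\phi$ are $O(1/K)$. Hence $\mathcal H_K(t_{\rm cl})\to h(t_{\rm cl})\ge\mathcal E_{\rm c}$. The state at clearing lies in $\mathcal D$ or has $\delta\notin\mathcal S$, and (i) follows.

For (ii), take a path from $\delta^s$ to the complement of $\mathcal S$ on which $V<\mathcal E_{\rm c}+\beta$. Regard it as a path of states of rest with $\phi=0$. Its first state drains, its last escapes, and every state on it does one or the other. By connectedness, some state does both.

Reverse the draining motion of that state in time. The reversed motion solves the core equations with input $(b-2\dot\phi)(-t)$. By (5), this input costs less than $\mathcal E_{\rm c}+2\beta$. Append the escaping motion, and shift time so that $\delta(0)\notin\mathcal S$. A small change of the input in $L^2$ makes it smooth and compactly supported, and keeps $\delta(0)$ outside $\mathcal S$. Finally, take $L$ large enough for both pulses. ∎

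It remains to replace the dampers and inputs by an undamped network that starts with energy less than $10\beta$.

### C. A lossless damper

Until Section III-G we allow ideal *springs*. A spring of stiffness $k$ has energy $\frac12k\Delta^2$, where $\Delta$ is the deviation of the angle across it from its steady value. All angles in the area are now measured from their steady values. We write $\mathrm j=\sqrt{-1}$ and $\hat b(\omega)=\int b(t)e^{-\mathrm j\omega t}dt$.

Let $T$ be large, and define the comb of frequencies

$$
\mathcal C_T=\frac{2\pi}{T}\left\{\tfrac12,\tfrac32,\tfrac52,\dots\right\}.
$$

Fix a smooth, even, compactly supported function $\chi$ with values in $[0,1]$ that equals one on $[-1,1]$. Put $k_\omega=(4/T)\chi(\omega/T)$. For each terminal $i$ and each $\omega\in\mathcal C_T$ with $k_\omega>0$, attach a *resonator*. This is a machine of inertia $k_\omega/\omega^2$, joined to the terminal by a spring of stiffness $k_\omega$.

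If $q$ is its angle, then $w=q-\phi_i-\mathrm j\dot q/\omega$ satisfies

$$
\dot w=\mathrm j\omega w-\dot\phi_i .
$$

The resonator has energy $\frac12k_\omega|w|^2$ and exerts the force $k_\omega\operatorname{Re}w$ on its terminal.

We use two particular solutions.

- $q^-$ is the response to $\phi^-(t)$ that starts at rest at $\operatorname{Re}\hat b_i^-(\omega)$.
- $q^+$ is the response to $\phi^+(t-T)$ that has $w=\frac12\hat b_i^+(\omega)e^{\mathrm j\omega(t-T)}$ for $t\le T-L$.

By Plancherel's theorem, the initial energy of all the $q^-$ tends to $2Q(b^-)<2\beta$.

Let $\check\chi_T(t)=T\check\chi_1(Tt)$ be the even Schwartz function whose transform is $\chi(\omega/T)$. For bounded real $u$ of compact support, Poisson summation gives

$$
\sum_{\omega\in\mathcal C_T}k_\omega\operatorname{Re}\big(\hat u(\omega)e^{\mathrm j\omega t}\big)=2\sum_{m\in\mathbb Z}(-1)^m(\check\chi_T*u)(t-mT). \tag{6}
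$$

The total force of the $q^-$ at time $t$ is obtained by taking

$$
u(t')=\tfrac12b^-(t')+\tfrac12b^-(-t')-\dot\phi^-(t')\mathbf 1_{[0,t]}(t').
$$

The function $\dot\phi^-$, extended by zero to negative times, is Lipschitz. Hence this force is $b^-(t)-\dot\phi^-(t)+O(1/T)$ on bounded intervals.

Assume from now on the second alternative of Lemma 2(i). The first is easier and is treated at the end of Section III-F. Put $T_1=T-\sqrt T$. The right side of (6) is $O(T^{-2})$ on $[L+1,T_1]$. The same calculation applies to $q^+$, so

$$
\begin{aligned}
\text{force of the }q^-&=(b^--\dot\phi^-)(t)+O(1/T)&&\text{in }L^1(0,T_1),\\
\text{force of the }q^+&=(b^+-\dot\phi^+)(t-T)+O(1/T)&&\text{in }L^1(T_1,T).
\end{aligned} \tag{7}
$$

On $[L,T-L]$ the two solutions have $w=f_i(\omega)e^{\mathrm j\omega t}$ and $w=g_i(\omega)e^{\mathrm j\omega t}$ respectively. Here $2f$ is the transform of $b^-(-t)+b^-(t)-2\dot\phi^-(t)$, and $2g=-\hat b^+$. Both functions are smooth and $O(1/(1+\omega))$. Plancherel's theorem, (5) and Lemma 2 give

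$$
\frac1\pi\int_0^\infty|f|^2d\omega>\mathcal E_{\rm c}-\beta,
\qquad
\frac1\pi\int_0^\infty|g|^2d\omega<\mathcal E_{\rm c}+3\beta . \tag{8}
$$

The resonators therefore absorb almost all the energy that the second pulse needs. The task is to turn the amplitudes $f$ into $g$ by time $T$.

### D. Frequency conversion

We first study the averaged equations of a converter. Let $\xi,\Omega>0$, let $\Lambda$ be a finite set of positive integers, and put $\bar l=\max\Lambda$. The converter has modes $k\in\{p,0,1,\dots,\bar l\}$, where $p$ labels a pump mode. Their parameters are

$$
\omega_l=\xi+l\Omega,\qquad\lambda_l=2^{l+1},\qquad\omega_p=\Omega,\qquad\lambda_p=1 .
$$

For a gain $\gamma>0$ and a real function $\rho(s)$ on $[0,1]$, consider

$$
\begin{aligned}
u_l'&=-\tfrac{\mathrm j\gamma}{2}\,\omega_lz_l &&(l\in\Lambda),\\
z_l'&=-\mathrm j\lambda_l\big[\rho z_l+\tfrac\gamma2(u_l-z_pz_{l-1}-\bar z_pz_{l+1})\big] &&(0\le l\le\bar l),\\
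z_p'&=-\mathrm j\big[\rho z_p-\tfrac\gamma2\textstyle\sum_l\bar z_lz_{l+1}\big].
\end{aligned} \tag{9}
$$

Variables with indices outside the stated ranges are zero. With the actions $I_k=|z_k|^2/(2\lambda_k)$, this system conserves the energy $\frac12\sum|u_l|^2+\sum\omega_kI_k$.

**Lemma 3.** *Let $f_l,g_l\in\mathbb C$ for $l\in\Lambda$, put $d_l=(|g_l|^2-|f_l|^2)/(2\omega_l)$, and let $\eta>0$. There are $\gamma>0$, a finite sum $\rho(s)=\sum_{m\ge1}\rho_m\cos m\pi s$, and positive initial values $z_k(0)$ with*

$$
\sum_k\omega_kI_k(0)\le\Big(\sum_l\omega_ld_l\Big)_++2\xi\sum_l|d_l|+\eta ,
$$

*such that the solution of (9) with $u_l(0)=f_l$ satisfies $\sum_l|u_l(1)-g_l|^2<\eta$.*

*Proof.* Take $I_0(0)$ slightly above $\sum|d_l|$, take $I_p(0)$ slightly above $(\sum ld_l)_+$, and take the other actions small and positive. The energy bound follows from $\Omega\sum ld_l=\sum\omega_ld_l-\xi\sum d_l$.

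Substitute $z_k=e^{-\mathrm j\lambda_k\vartheta}\tilde z_k$, where $\vartheta=\int_0^s\rho$. This removes $\rho$. In each coupling it replaces $\gamma$ by $\gamma e^{\mathrm j\nu\vartheta}$, with the conjugate in the opposite direction. For the pair $(u_l,z_l)$ we have $\nu=2^{l+1}$. For the triad $(z_p,z_l,z_{l+1})$ we have $\nu=2^{l+1}-1$. These integers are positive and distinct.

Suppose first that each coefficient $\gamma e^{\mathrm j\nu\vartheta}$ may be replaced by an arbitrary bounded, piecewise continuous complex control $c_\nu(s)$. Then the target is reached exactly in three steps.

1. A pair coupling generates the action of $SU(2)$ on $(u_l/\sqrt{\omega_l},\tilde z_l/\sqrt{\lambda_l})$, which is transitive on spheres. Use it to make $u_l=0$. Now $I_l=I_l(0)+|f_l|^2/(2\omega_l)$ for $l\in\Lambda$.

2. While all actions are positive, triad $l$ can change $(I_p,I_l,I_{l+1})$ in the direction $(-1,-1,1)$ at any real rate, with fixed phases. Run all triads at constant rates, with total transfers $\sum_{m>l}d_m$. This adds $d_l$ to $I_l$ for $l\in\Lambda$, subtracts $\sum d_l$ from $I_0$, and subtracts $\sum ld_l$ from $I_p$. The other actions are unchanged. All actions are positive at both ends of this straight segment, and hence along it.

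3. Now $I_l>|g_l|^2/(2\omega_l)$, so the pair couplings can set $u_l=g_l$.

To recover the true coefficients we use a chattering argument [18]. Choose $\gamma>2\sup_s\sum_\nu|c_\nu(s)|$. Then

$$
\frac1{2\pi}\Big[1+\frac2\gamma\sum_\nu\operatorname{Re}\big(c_\nu(s)e^{-\mathrm j\nu\vartheta}\big)\Big]
$$

is a probability density on $[0,2\pi]$, under which $\gamma e^{\mathrm j\nu\vartheta}$ has mean $c_\nu(s)$. Divide $[0,1]$ into short intervals. On each, let the values of $\vartheta$ have this distribution, with $s$ frozen at the left endpoint. As the intervals shrink, $\gamma e^{\mathrm j\nu\vartheta}$ converges weakly to $c_\nu$.

This remains true if each $\vartheta$ is replaced by a sufficiently close $L^2$ approximation that is a finite combination of the functions $\sin m\pi s$. Then $\rho=\vartheta'$ has the required form. The corresponding solutions $(u,\tilde z)$ are bounded by energy conservation and are equicontinuous. Every uniform limit solves the system with controls $c_\nu$, so $u_l(1)\to g_l$. ∎

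To build the modes we use Foster's synthesis [15]. A *star* is a hub machine joined by an *anchor* spring to the reference bus, and by one spring to each of several leaf machines.

**Lemma 4.** *Given $d$ distinct frequencies $\omega_k>0$ and numbers $c_k>0$, there is a star with $d-1$ leaves whose energy is $\sum_k(x_k^2+\dot x_k^2/\omega_k^2)/(2c_k)$, in linear coordinates for which the hub angle is $\sum_kx_k$. Its anchor has stiffness $1/\sum c_k$.*

*Proof.* The function $Z(\zeta)=\sum c_k\omega_k^2/(\omega_k^2-\zeta)$ increases between its poles, so it has $d-1$ simple positive zeros $\zeta_r$. Partial fractions give

$$
\frac1{Z(\zeta)}=k_0-m_0\zeta-\sum_r\frac{k_r\zeta}{\zeta_r-\zeta},
$$

with $k_0=1/\sum c_k$, $m_0=1/\sum c_k\omega_k^2$ and $k_r=1/(\zeta_rZ'(\zeta_r))>0$. Take anchor stiffness $k_0$, hub inertia $m_0$, leaf stiffnesses $k_r$ and leaf inertias $k_r/\zeta_r$. The response of the hub to a force of frequency $\sqrt\zeta$ is then $Z(\zeta)$. Its $d$ poles and residues give the frequencies and hub amplitudes of all $d$ normal modes. ∎

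### E. Assembly of the area

Let $0<\sigma<\beta$ be a tolerance. Its value will be specified in Section III-F and depends only on the objects in Lemma 2.

*Choice of frequencies.* Choose a band $[\omega_-,\omega_+]\subset(0,\infty)$ outside which $\frac1\pi\int(|f|+|g|)^2<\sigma$. For small $\Omega$, let

$$\Lambda=\{l:l\Omega\in[\omega_-,\omega_+]\}.$$

Assign to each $l$ the terminal $i(l)\equiv l\pmod n$. For $\xi\in(0,n\Omega)$ put $f_l=f_{i(l)}(\xi+l\Omega)$ and $g_l=g_{i(l)}(\xi+l\Omega)$.

The map $(\xi,l)\mapsto(i(l),\xi+l\Omega)$ is one-to-one, and it covers the band at each terminal except for a set of measure $O(\Omega)$. The expression $(n\Omega/\pi)\sum_l|f_l|^2$ is a Riemann sum for $\frac1\pi\int_{\omega_-}^{\omega_+}|f|^2$, uniformly in $\xi$, and likewise for $g$. Also $\xi/\omega_l\le n\Omega/\omega_-$. Therefore, by (8) and Lemma 3, once $\Omega$ is small there are data $(\gamma,\rho,z(0))$ for each $\xi$ such that

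$$
\frac{2n\Omega}{\pi}\sum_k\omega_kI_k(0)<6\beta,
\qquad
\frac{n\Omega}{\pi}\sum_l|u_l(1)-g_l|^2<\sigma . \tag{10}
$$

The same data satisfy (10) for nearby $\xi$. So we can choose finitely many disjoint closed intervals in $(0,n\Omega)\setminus\frac12\Omega\mathbb Z$, each with its own data, that omit a set of arbitrarily small measure. Choose a smooth function $0\le\psi\le1$ supported in their interiors. Take $\Omega$, and then the measure of $\{\xi\in(0,n\Omega):\psi(\xi)\ne1\}$, so small that

$$
\frac1\pi\sum_i\int_{B_i}|f_i-g_i|^2d\omega<2\sigma . \tag{11}
$$

Here $B_i$ is the set of positive frequencies that are not of the form $\xi+l\Omega$ with $l\in\Lambda$, $i(l)=i$ and $\psi(\xi)=1$.

*Scales.* Everything above is now fixed. Let $T\to\infty$ through multiples of $2\pi/\Omega$, so that adding $\Omega$ maps $\mathcal C_T$ into itself. Put

$$
G=T^{1/10},\qquad A=T^{-4/5}.
$$

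Constants in the estimates below do not depend on $T$, $t$ or $\xi$. For each $\xi\in\mathcal C_T$ in the chosen intervals, and each sign $\varsigma=\pm1$, we build a *cell* of weight

$$
\mu=\frac2T\Big[\Big(1-\frac1G\Big)\psi(\xi)+\frac1G\Big].
$$

Thus $\mu\ge2T^{-11/10}$, and the weights of all cells sum to at most $2n\Omega/\pi$.

*Components of a cell.*

1. **Resonators.** For $l\in\Lambda$, split the resonator of frequency $\omega_l$ at terminal $i(l)$ into three of the same frequency. The two cells at $\xi$ each receive one of stiffness $\mu$, with angle $q_l$. The third has stiffness $4/T-2\mu$ and is omitted if this is zero. Resonators that belong to no cell are called *plain*.

2. **Converter.** This is a star with hub angle $Ax$, where $x=\sum x_k$, and with energy
$$\mu\sum_k\frac{\omega_k}{2\lambda_k}\Big(x_k^2+\frac{\dot x_k^2}{\omega_k^2}\Big).$$
Write the energy of its anchor as $\mu k_*x^2$, and remove the anchor. The number $k_*$ is bounded above and away from zero.

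3. **Clock.** This is a star with hub angle $Av$, where $v=\sum v_m$, and with one mode for each term of $\rho$. Its energy is
$$\frac{\mu\eta_0G^2}{2}\sum_m\Big(v_m^2+\frac{T^2\dot v_m^2}{m^2\pi^2}\Big).$$
The constant $\eta_0>0$ is chosen so that $(n\Omega/\pi)\,\eta_0\sum\rho_m^2<\beta$ for every set of data.

4. **Two loaded lines.** Sinusoidal lines join the converter hub to the reference bus and to the clock hub. For $r=1,2$, give line $r$ the steady angle $\alpha_r$ and the capacity $\mu k_*/(A^2\cos\alpha_r)$, where
$$
\tan\alpha_r=-\frac{2\kappa_r}{k_*A},\qquad\kappa_1=\frac{\varsigma\gamma-G}{T},\qquad\kappa_2=\frac GT .
$$
The steady angles are $O(T^{-1/10})$, and the capacities are at least a constant times $T^{1/2}$. The energies of the lines are $\mu\Psi_1(x)$ and $\mu\Psi_2(x-v)$, where
$$
\Psi_r'(0)=0,\qquad\Psi_r''(0)=k_*,\qquad\Psi_r'''(0)=2\kappa_r,\qquad|\Psi_r''''|\le CA^2. \tag{12}
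$$

5. **Coupling springs.** Put $\hat\gamma=\gamma/(TA)=\gamma T^{-1/5}$. Join each $q_l$ to the converter hub by a spring of stiffness $\mu\hat\gamma$, and multiply its inertia by $1+\hat\gamma$.

The exact equations of a cell are

$$
\begin{aligned}
(1+\hat\gamma)\Big(\frac{\ddot q_l}{\omega_l^2}+q_l\Big)&=\phi_{i(l)}+\frac\gamma Tx,\\
\frac{\ddot x_k+\omega_k^2x_k}{\lambda_k\omega_k}&=2k_*x-\Psi_1'(x)-\Psi_2'(x-v)+\frac\gamma T\sum_{l\in\Lambda}(q_l-Ax),\\
\eta_0G^2\Big(\frac{T^2\ddot v_m}{m^2\pi^2}+v_m\Big)&=\Psi_2'(x-v).
\end{aligned} \tag{13}
$$

Start the area at rest with

$$
\phi=0,\qquad q=q^-(0),\qquad x_l=z_l(0),\qquad x_p=\varsigma z_p(0),\qquad v_m=\rho_m/G .
$$

Up to $o(1)$, the resonators then hold energy less than $2\beta$, the converters with their lines less than $6\beta$, and the clocks less than $\beta$. The total is below $\varepsilon$ for large $T$.

### F. Error estimates

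Let $X$ collect all the angles, and let $M$ be the inertia matrix. Let $U$ be the potential energy of all springs and loaded lines. The network, which contains no damper and no input, obeys

$$M\ddot X+\nabla U(X)+\nabla V_K(y)=0,$$

with the fault-on core forces for $t<t_{\rm cl}$.

We compare its solution with a reference motion $X^*$. The *residual* $\mathbf r$ is the left side of this equation evaluated on $X^*$, and we measure it by $\|\mathbf r\|^2=\mathbf r^{\mathsf T}M^{-1}\mathbf r$. This norm does not depend on the choice of linear coordinates.

*The reference on $[0,T_1]$.* Use $y^-$ for the core and $q^-$ for the plain resonators. Put $s=t/T$, and let each clock run freely:

$$v_m^*=G^{-1}\rho_m\cos m\pi s .$$

By (12), for bounded $x$ the right side of the second equation in (13) becomes

$$
k_*v^*+\frac1T\Big[2\rho x-\varsigma\gamma x^2+\gamma\sum_lq_l\Big]+O\Big(\frac1{GT}\Big). \tag{14}
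$$

Let $(u,z)$ solve (9) with $u_l(0)=f_l$ and the data of the cell. Put

$$
x_l^0=\operatorname{Re}\big(z_l(s)e^{\mathrm j\omega_lt}\big),\qquad
x_p^0=\varsigma\operatorname{Re}\big(z_p(s)e^{\mathrm j\Omega t}\big),\qquad
q_l^0=\operatorname{Re}\big(u_l(s)e^{\mathrm j\omega_lt}\big).
$$

Substituting these into the bracket in (14) gives slowly modulated oscillations at the frequencies $\omega_k$ and $|\omega_k\pm\omega_{k'}|$. Since $\xi$ stays away from $\frac12\Omega\mathbb Z$, the $\omega_k$ are distinct and the only quadratic resonances are $\omega_l+\Omega=\omega_{l+1}$. All other detunings are bounded away from zero.

The resonant amplitude at frequency $\omega_l$ is

$$2\rho z_l+\gamma(u_l-z_pz_{l-1}-\bar z_pz_{l+1}),$$

and at frequency $\Omega$ it is $\varsigma(2\rho z_p-\gamma\sum\bar z_lz_{l+1})$. By (9), these equal $2\mathrm jz_l'/\lambda_l$ and $2\mathrm j\varsigma z_p'$. They therefore match the left side of the equation, evaluated on $x_k^0$, up to $O(T^{-2})$.

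Define $x_k^*$ by adding two corrections to $x_k^0$. The first is $\lambda_kk_*v^*/\omega_k$. The second is the sum of the nonresonant terms of the bracket, where a term of frequency $\omega$ is multiplied by $\lambda_k\omega_k/[T(\omega_k^2-\omega^2)]$. Then $x_k^*-x_k^0=O(1/G)$. Similarly define

$$
q_l^*=q^-+\operatorname{Re}\big[(u_l(s)-f_l)e^{\mathrm j\omega_lt}\big]+\frac\gamma T\sum_{k\ne l}\frac{\omega_l^2}{\omega_l^2-\omega_k^2}\,x_k^0 . \tag{15}
$$

For $t\ge L$ we have $q_l^*=q_l^0+O(1/T)$.

The first two equations of (13) now hold with error

$$O\Big(\frac1{GT}\Big)+O(T^{-1/5})\,\mathbf 1_{[0,L]}(t).$$

The clock equation has error $O(1)$, but its inertia is of order $G^2T^2$, so this counts as $O(1/(GT))$ in the residual norm. The weights $\mu$ have bounded sum. The cells therefore contribute $o(1)$ to $\int_0^{T_1}\|\mathbf r\|\,dt$.

It remains to check the terminals. By (7), the terms $q^-$ supply the force in (4), up to $o(1)$ in $L^1$. The terms $k=p$ in (15) cancel between the two cells at each $\xi$. Every other term of (15) gives a force bounded by a sum of the form

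$$\Big|\sum_\xi\mu\,\Phi(\xi,s)e^{\mathrm j\xi t}\Big|,$$

where $\Phi$ is smooth in $\xi$ on each interval. Its $C^2$ norm in $\xi$ is $O((1+t)/T)$, because $u_l(0)=f_l$.

Sum by parts twice in the part of $\mu$ that contains $\psi$, and once in the constant part. With $D=\min(t,T-t)$ we have $|1-e^{2\pi\mathrm jt/T}|\ge4D/T$. The sum is therefore at most

$$
C\,\frac{1+t}{T}\Big[\frac1{(1+D)^2}+\frac1{G(1+D)}\Big].
$$

Its integral over $[0,T_1]$ is $O(T^{-1/2}+G^{-1}\log T)$, which tends to zero.

*The reference on $[T_1,T]$.* Use $y^+(t-T)$ for the core and $q^+$ for every resonator. Continue to use $x^*$ and $v^*$. The clock errors are unchanged. The other equations of (13) have errors $O(1/T)+O(T^{-1/5})\mathbf 1_{[T-L,T]}(t)$ on an interval of length $\sqrt T$. The terminals are covered by (7). Altogether,

$$
\int_0^T\|\mathbf r\|\,dt\to0 . \tag{16}
$$

*Relative energy.* Put $e=X-X^*$ and

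$$
\mathcal R=\tfrac12\dot e^{\mathsf T}M\dot e+U(X)-U(X^*)-\nabla U(X^*)\cdot e+\Gamma .
$$

On the two *windows* $[0,L]$ and $[T-L,T]$, take $\Gamma=|e_y|^2$. Between them the reference core rests at $y^s$, and we take $\Gamma=V_K(y^s+e_y)$. The two choices are comparable for $|e_y|\le r_0$, where $r_0$ and the constants of comparison depend only on the core.

Suppose that $|e_y|\le r_0$ and that the angle errors across the loaded lines are at most $1/2$. For large $T$ we then have $\Psi_r''\ge k_*/2$ between the reference and the solution. Hence

$$
\mathcal R\ge c_0|e_y|^2,\qquad
\mathcal R\ge c\sum_{\rm cells}\mu\,(e_x^2+G^2e_v^2), \tag{17}
$$

where $c_0>0$ depends only on the core and $c>0$ is independent of $T$. While $\mathcal R\le\mathcal R_0:=c_0r_0^2/2$, it follows that $|e_y|<r_0$ and $|e_x|+|e_v|\le CT^{11/20}$. The angle errors across the loaded lines are then $O(AT^{11/20})=O(T^{-1/4})$. So both suppositions persist as long as $\mathcal R\le\mathcal R_0$.

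Differentiation gives

$$
\dot{\mathcal R}=\mathcal N-\dot e\cdot\mathbf r+\big\{\dot\Gamma-\dot e_y\cdot[\nabla V_K(y)-\nabla V_K(y^*)]\big\},
$$

where

$$
\mathcal N=\dot X^*\cdot\big[\nabla U(X)-\nabla U(X^*)-\nabla^2U(X^*)e\big].
$$

The term in braces vanishes between the windows. On the windows it is at most $C_0\mathcal R$, where $C_0$ depends only on the core, because the core forces are globally Lipschitz.

Springs do not contribute to $\mathcal N$. By (12), a cell contributes $\mu$ times

$$
\dot x^*\Big[\frac{\varsigma\gamma}{T}e_x^2-\frac{2G}{T}e_xe_v+\frac GTe_v^2\Big]-\dot v^*\frac GT(e_x-e_v)^2+O\big(A^2T^{11/20}(e_x^2+e_v^2)\big).
$$

Here $\dot x^*=O(1)$, $\dot v^*=O(1/(GT))$ and $A^2T^{11/20}=T^{-21/20}$. So (17) gives $|\mathcal N|\le C\mathcal R/T$, and

$$
\dot{\mathcal R}\le\Big(C_0\mathbf 1_{\rm windows}+\frac CT\Big)\mathcal R+\|\mathbf r\|\sqrt{2\mathcal R}. \tag{18}
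$$

*Conclusion for the network with springs.* The initial state differs from the reference only by $O(1/G)$ in the variables $x_k$ and $q_l$ and their velocities. Thus $\mathcal R(0)\to0$. By (16) and (18), $\mathcal R\to0$ uniformly on $[0,T_1]$.

At $T_1$ the reference jumps in the resonator variables only, and the energy is quadratic in these variables. By (10) and (11), the energy of the jump is

$$
\tfrac12\sum_{\rm plain}(\text{stiffness})\,|f_i-g_i|^2+\tfrac12\sum_{\rm cells}\mu\sum_l|u_l(1)-g_l|^2+o(1)\le3\sigma+o(1).
$$

Hence $\mathcal R\le3\sigma+o(1)$ just after $T_1$.

On $[T_1,T]$ the coefficient $C/T$ in (18) has integral $o(1)$. Consequently $\mathcal R\le C_1\sigma+o(1)$ on this interval. The constant $C_1$ depends only on the core and on $L$, and not on the design of the cells. We may therefore choose $\sigma$ at the start of Section III-E so that

$$
C_1\sigma<\min\big\{\mathcal R_0,\ \operatorname{dist}(\delta^+(0),\mathcal S)^2\big\}.
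$$

Since $|\delta(T)-\delta^+(0)|^2\le\mathcal R(T)$, we obtain $\delta(T)\notin\mathcal S$ for large $T$.

If the first alternative of Lemma 2(i) holds, use plain resonators only, with the reference $(y^-,q^-)$ on $[0,L]$. By (6) and (18), the solution converges to this reference, and it leaves $\mathcal S$ for large $T$.

### G. Replacing springs by lines

Fix $T$ so large that $\delta$ leaves $\mathcal S$, the initial energy is below $\varepsilon$, and the loaded lines meet the bounds required of an $\varepsilon$-stiff area. Give each converter hub the steady angle $\alpha_1$ and each clock hub the steady angle $\alpha_1-\alpha_2$. Give all other machines of the area the steady angle zero.

Replace each spring of stiffness $k$ by a path of $N$ sinusoidal lines of capacity $kN$, passing through new machines of inertia $N^{-2}$. Interpolate the steady and initial angles linearly along the path. Choose all injections in the area so that the steady angles form an equilibrium with $\delta^s$.

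Take as reference the solution of the network with springs, interpolated linearly along each path. At a new machine the two line forces cancel, leaving a residual $O(N^{-2})$. At an end of a path, whose lines have steady angle $\alpha=O(1/N)$, the force is

$$
kN[\sin(\alpha+\Delta/N)-\sin\alpha]=k\Delta+O(N^{-2}).
$$

Hence $\|\mathbf r\|=O(N^{-1/2})$ on $[0,T]$.

Define $\mathcal R$ as before, now with $U$ the energy of the new lines and $\Gamma$ the sum of the squared angle errors of the old machines. While $\mathcal R\le1$, the angle errors across the new lines are $O(N^{-1/2})$, so those lines stay in their convex range. The reference angle across each of them changes at rate $O(1/N)$, which gives $|\mathcal N|\le C\mathcal R/N$. All remaining forces are Lipschitz functions of the old angles. Therefore

$$
\dot{\mathcal R}\le C\mathcal R+CN^{-1/2}\sqrt{\mathcal R},\qquad\mathcal R(0)=0,
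$$

and the solutions converge on $[0,T]$ as $N\to\infty$. The initial energies converge too.

For large $N$, the capacities, steady angles and initial deviations of the new lines meet the required bounds. The result is a finite, undamped, $\varepsilon$-stiff area with which $\delta$ leaves $\mathcal S$. This proves part (b) and completes the proof of Theorem 1. ∎

## IV. A parametric example

The gap between the CCT of an aggregate and its worst-case CCT can be arbitrarily large, already for the two-machine infinite-bus model used in [9].

Take $n=2$, $a_{12}=0$ and $a_2=ra_1$ with $0<r<1$. Let $P_i=a_i\sin\delta_0$ with $0<\delta_0<\pi/2$. Let $\delta^{\rm pre}=\delta^s=(\delta_0,\delta_0)$ and $\mathcal S=[-\pi,\pi]^2$. The fault sets the capacity of the first line to zero. Assumptions (A1)–(A3) hold.

Machine $i$ has the barrier $a_iB$, where

$$B=2\cos\delta_0-(\pi-2\delta_0)\sin\delta_0,$$

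so $\mathcal E_{\rm c}=ra_1B$. During the fault,

$$
\delta_1=\delta_0+\frac{P_1t^2}{2M_1},\qquad h=a_1(\cos\delta_0-\cos\delta_1).
$$

Define

$$
t_*(r)=\Big[\frac{2M_1}{P_1}\big(\arccos(\cos\delta_0-rB)-\delta_0\big)\Big]^{1/2}.
$$

In the aggregate, machine 2 never moves, and the equal-area criterion gives the exact CCT $t_*(1)$ for every $r$. Theorem 1 gives instead

$$
\lim_{\varepsilon\to0}\tau_\varepsilon=t_*(r),
$$

which is of order $\sqrt r$ as $r\to0$. For $\delta_0=\pi/6$ and $r=0.1$, it is about 38% of the CCT of the aggregate.

Simulation of the aggregate thus shows no dependence on $r$, whereas the worst-case CCT follows the closest UEP. By Lemma 1, the terminals of the area remain within $O(\varepsilon)$ of an infinite bus, in both angle and frequency, until the secure set is left.

## V. Discussion

For lossless, undamped aggregates satisfying (A1)–(A3), the energy-method clearing time is the limiting worst-case multi-swing CCT over stiff external areas. Any margin beyond $\tau_{\rm H}$ depends on the fault energy failing to reach the lowest barrier, and an arbitrarily stiff external area can carry it there. In this setting, curves of $\tau_{\rm H}$ against a network parameter, as drawn in [9], show the exact trend of a worst-case CCT. The theorem does not assess the accuracy of the analytic approximation to $\tau_{\rm H}$ derived there.

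The areas we construct are adversarial. They depend on the fault and its clearing time, they contain many machines of widely different inertia, and their small initial disturbance is tuned. We give no bound on their size or on the time to instability. On any fixed time interval, and until the secure set is left, Lemma 1 and Gronwall's inequality show that the aggregate is accurate to $O(\varepsilon)$. The theorem therefore does not conflict with first-swing studies.

The exit in Theorem 1(b) occurs in finite time, so it persists under sufficiently small damping. How small depends on the area, and we make no claim for a fixed positive damping or for transfer conductances. A natural next problem is the worst-case CCT when the damping is bounded below and the size of the area is bounded above. It also remains open whether the initial energy of the area can be taken to be exactly zero.
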